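# The Delay of Optimal Load Balancing in Wireless Scheduling: Every Heavy-Traffic Exponent Between One and Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load balancing schedulers aim at the allocation that minimizes the largest ratio of queue length to service rate, then the second largest, and so on. This is max-min fair sharing. We study its stationary mean delay in a fixed network with a polyhedral rate region, Poisson arrivals and exponential message sizes, at utilization $1-\varepsilon$. The optimal delay is of order $1/\varepsilon$. We prove that for every $\alpha\in(1,2)$ there is a network with three queues and four linear constraints in which load balancing has delay $\Theta(\varepsilon^{-\alpha})$. The exponent is explicit, and it is irrational whenever the data of this network are rational. For all networks with linearly independent bottlenecks we prove a dichotomy: the delay is $\Theta(\varepsilon^{-1})$ or $\Theta(\varepsilon^{-2})$, and a combinatorial test decides which. Under two-hop interference with single-hop traffic, every tree has exponent one, while a twelve-node unit disk network has exponent two.

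**Index Terms.** Wireless networks, Node scheduling, Load balancing, Max-min fairness, Heavy traffic.

## I. Introduction

Interfering transmitters have to share a channel, and a natural rule is to share it according to their backlogs. Vergados, Amelina, Jiang, Kralevska and Granichin [1] define the *load* of a node as its queue length divided by its number of slots. Their Local Voting algorithm moves slots toward heavily loaded nodes, with the goal of minimizing the largest load. For a fixed backlog, this objective gives the shortest clearing time. A running network keeps receiving traffic, however, and it is not clear that reaching the goal at every instant gives a small delay.

If each message is regarded as a flow, the ideal form of this rule is max-min fair sharing [2] in the flow-level model of Massoulié and Roberts [3]. Its stability was proved in [4], and for general message sizes in [5]. The related queue proportional policies, which leave spare capacity unused, are also throughput optimal [6], [7].

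Delay is better understood for other notions of fairness. For proportional fairness, under assumptions on the bottlenecks, there are diffusion limits [8] and sharp stationary bounds [9]. For the Mo–Walrand policies [10] with a finite parameter of at least one, Shah, Tsitsiklis and Zhong [11] bound the backlog by $O(1/\varepsilon)$. Their constants depend on the parameter, and max-min fairness is the excluded limit. Fayolle et al. [12] studied the "min" policy, a conservative substitute for max-min fairness, and their mean-field analysis of large star networks gives growth of order $\varepsilon^{-2}$. Nonstandard growth also occurs in random access, where nodes are slow to release the channel [13], [14].

In this paper we grant load balancing instantaneous and exact convergence, and we determine the resulting order of delay in the Markovian model.

- Theorem 1 gives a family of three-queue networks, indexed by $A>2$, with delay $\Theta(\varepsilon^{-\alpha})$, where $\alpha=\frac4\pi\arctan\frac A2$. The traffic is light-tailed and the policy has no parameter. The exponent is created by the shape of the rate region.
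- Theorem 2 gives a sufficient condition for exponent one and a sufficient condition for exponent two. Together they cover all networks with linearly independent bottlenecks.

To our knowledge, neither a continuum of exponents nor such a classification was previously known for max-min fairness. The number $\alpha$ is the parameter that Varadhan and Williams [15] attach to reflected Brownian motion in a wedge. The range $1<\alpha<2$ is one in which that process is not a semimartingale [16]. We borrow their harmonic function, but use no limit theorem. The proofs work directly with the stationary Markov chain, in the spirit of the drift method [17].

Section II describes the model. Section III states the results, Section IV applies them to specific topologies, and Section V concludes. The two theorems are proved in the Appendix.

## II. Network Model and Load Balancing

There are $n$ queues, also called nodes. The feasible service rates form a bounded polytope
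$$\mathcal C=\{p\in\mathbb R_+^n:\ y\cdot p\le1\text{ for all }y\in Y\},$$
where $Y\subset\mathbb R^n_+$ is a finite irredundant set of constraints. A constraint $y$ *contains* node $i$ if $y_i>0$. For $q\ge0$ we write $\|q\|=\max_{y\in Y}y\cdot q$.

In node scheduling [1], transmitters within two hops of each other conflict. Then $p_i$ is the fraction of slots held by node $i$, and $\mathcal C$ is the convex hull of the independent sets of the conflict graph. Other polytopes arise with several transmission rates or with multihop connections.

Fix a strictly positive vector $\lambda$ with $\|\lambda\|=1$. Messages arrive at the nodes in independent Poisson streams of rates $(1-\varepsilon)\lambda_i$. They have independent exponential sizes of mean one, and leave when served. If $q$ is the vector of message counts and $p=p(q)$ is the allocation, the generator is
$$\mathcal Lf(q)=\sum_i(1-\varepsilon)\lambda_i\,[f(q+e_i)-f(q)]+\sum_ip_i\,[f(q-e_i)-f(q)].$$

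**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $x_i=q_i/p_i$ | Load of node $i$, with $x_i=p_i=0$ if $q_i=0$ |
| $z_i=q_i/\lambda_i$, $M=\max_iz_i$ | Normalized queues and their maximum |
| $d=p-\lambda$ | Deviation of the allocation |
| $B=\{y\in Y:y\cdot\lambda=1\}$ | Set of bottlenecks |
| $V$ | Linear span of $B$ |
| $\ell=\sum_{y\in B}(1-y\cdot p)$ | Unused bottleneck capacity |

The symbols $\mathrm E$ and $\mathrm P$ refer to the stationary distribution. Positive constants $c,C$ may change from line to line. They depend on $(Y,\lambda)$ but not on $\varepsilon$, which is taken sufficiently small. By Little's law, the mean delay $D(\varepsilon)$ is $\Theta(\mathrm EM)$. The transition rates are bounded, so $\mathrm E\mathcal Lf=0$ whenever $\mathrm E|f|<\infty$.

### A. Load Balancing

**Definition 1.** *Load balancing* chooses the allocation $p\in\mathcal C$ whose loads, sorted in decreasing order, are lexicographically smallest.

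This policy is used throughout, except in Section III-C. The first lemma is the standard bottleneck property [2]. It corresponds to the requirement in [1] that schedules be maximal and balanced.

**Lemma II.1** (Binding constraints). We have $x_i\le\|q\|\le M$ for all $i$. Every nonempty node $i$ is contained in a constraint $y$ such that $y\cdot p=1$ and $x_j\ge x_i$ for all nonempty nodes $j$ contained in $y$. We say that $y$ *binds* $i$.

*Proof.* The first claim holds because $q/\|q\|$ is feasible and $q\le M\lambda$. Suppose that every saturated constraint containing $i$ also contains a nonempty node of smaller load. We can then lower the rates of those nodes slightly and raise $p_i$, which improves the sorted load vector. ∎

**Lemma II.2** (Stability). The chain is positive recurrent, all its stationary moments are finite, and $\mathrm EM\le C\varepsilon^{-2}$.

*Proof.* Let $f=\sum_ie^{\theta z_i}$ with $\theta=c\varepsilon$. For $q\ne0$ we have $p_i/\lambda_i\ge z_i/M$. Using $te^{-\theta t}\le1/\theta$ with $t=M-z_i$, we get
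$$\mathcal Lf\le\theta\sum_ie^{\theta z_i}\Big(1-\varepsilon-\frac{z_i}M+C\theta\Big)\le\theta f\Big(-\frac\varepsilon2+\frac n{\theta M}\Big).$$
With $M_0=4n/(\theta\varepsilon)$, it follows that $\mathcal Lf\le-\theta\varepsilon f/4+C\theta e^{\theta M_0}$ in all states. The Foster–Lyapunov criterion gives positive recurrence and $\mathrm Ee^{\theta M}\le Ce^{\theta M_0}/\varepsilon$. Jensen's inequality completes the proof. ∎

**Lemma II.3** (Workloads are spread out). We have $\mathrm E\ell=|B|\varepsilon$ and $\mathrm E[M\ell]\le C\varepsilon\,\mathrm EM$. For each nonzero $v\in V$ and all $h\ge1$,
$$\mathrm P(|v\cdot q|\le h)\le C_v\,\varepsilon h.\tag{1}$$
In particular, $\mathrm EM\ge c/\varepsilon$.

*Proof.* Let $u=\sum_{y\in B}y\cdot q$. Then $\mathcal Lu=\ell-|B|\varepsilon$, which gives the first claim.

For (1), let $h'=h+\max_i|v_i|$, and let $g$ satisfy $g(0)=g'(0)=0$ and $g''=\mathbf 1_{[-h',h']}$. Since $v\in V$, we have $|v\cdot d|\le C_v\ell$. By convexity,
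$$\mathcal L\,g(v\cdot q)\ge-C_vh(\ell+\varepsilon)+c_v\mathbf 1\{|v\cdot q|\le h\},$$
where the last term comes from arrivals. Taking expectations proves (1).

Finally, $\mathcal Lu^2\ge2u(\ell-|B|\varepsilon)$ gives $\mathrm E[u\ell]\le|B|\varepsilon\,\mathrm Eu$. If every node lies in a bottleneck, then $cM\le u\le CM$, and the second claim follows. **The second claim is asserted, and used, only under this assumption**, which holds in Theorem 1. ∎

The proof of (1) applies to every stationary policy with finite mean backlog. Hence no such policy has delay $o(1/\varepsilon)$.

## III. The Delay Exponent of Load Balancing

### A. Three Queues With an Arbitrary Exponent

Let $\lambda=(3,1,2)$, and let $\mathcal C$ be given by
$$p_1\le3,\qquad p_1+p_2\le4,\qquad p_1+p_2+p_3\le6,\qquad p_1+(1+A)p_2+p_3\le6+A.\tag{2}$$
All four constraints are bottlenecks, and $V=\mathbb R^3$.

**Theorem 1.** For each fixed $A>2$, load balancing in the network (2) satisfies
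$$D(\varepsilon)=\Theta(\varepsilon^{-\alpha}),\qquad\alpha=\frac4\pi\arctan\frac A2 .$$
Thus every exponent in $(1,2)$ occurs.

The proof is in Appendix A. The following informal picture explains the result.

The differences between the normalized queues move like a planar Brownian motion in the wedge $z_1\ge z_2\ge z_3$. On one side of the wedge, the policy pushes obliquely toward the vertex, where all loads are equal and capacity is wasted. At backlog $s$, the vertex is blurred at scale $\sqrt s$, and each visit adds about $\sqrt s$ to the backlog. Doubling the backlog therefore takes about $\sqrt s$ visits.

The time needed for $k$ visits is of order $sk^{2/\alpha}$, in line with the excursion theory in [18]. During one doubling, the spare capacity thus removes about $\varepsilon s^{1+1/\alpha}$ messages. The two effects balance at $s=\varepsilon^{-\alpha}$.

### B. Networks With Exponent One or Two

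**Definition 2.** A sequence of bottlenecks is *triangular* if each member contains a node that is contained in no earlier member. Let $\tau$ be the largest length of such a sequence.

Triangular sequences are linearly independent, so $\tau\le\dim V\le|B|$.

**Theorem 2.** For every network of Section II, load balancing satisfies the following.

(a) If $\tau=|B|$, then $D(\varepsilon)=\Theta(\varepsilon^{-1})$.

(b) If $\tau<\dim V$, then $D(\varepsilon)=\Theta(\varepsilon^{-2})$.

The proof is in Appendix B.

For linearly independent bottlenecks, exactly one of the two cases holds. To decide which, repeatedly delete a bottleneck that contains a node belonging to no other remaining bottleneck. The exponent is one if all bottlenecks are deleted, and two otherwise.

The only remaining case is $\tau=\dim V<|B|$. The networks (2) belong to it. By Theorem 1, supports and ranks cannot determine the exponent in that case.

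### C. Approximate Balance

A fixed tolerance in the loads restores the optimal order of delay. The next statement uses the policies of [10] and the Lyapunov function of Bonald and Massoulié [19]. We only track the dependence on the parameter.

**Proposition 1.** For each $\zeta\in(0,1]$ there is a policy, independent of the arrival rates, that keeps all loads at most $(1+\zeta)\|q\|$ and has mean delay at most $C/(\zeta\varepsilon)$.

*Proof.* For $m\ge2$, let $p$ minimize $\sum_ip_ix_i^m=\sum_{q_i>0}q_i^mp_i^{1-m}$. The first-order condition, followed by comparison with $q/\|q\|$, gives for every $p'\in\mathcal C$
$$\sum_ip_i'x_i^m\le\sum_ip_ix_i^m\le C\|q\|^m.$$
Taking a fixed positive $p'$ shows that $x_i\le C^{1/m}\|q\|$. So some $m=O(1/\zeta)$ meets the load bound.

Taking $p'=\lambda$ gives $\sum_iz_i^m(\lambda_i-p_i)\le\sum_ix_i^m(\lambda_i-p_i)\le0$. The function $\Psi=(\sum_i\lambda_iz_i^{m+1})^{2/(m+1)}$ has Hessian $O(m)$. Hence $\mathcal L\Psi\le-c\varepsilon M+Cm$, and the Foster–Lyapunov criterion applies. ∎

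## IV. Evaluation on Specific Topologies

We use the two-hop interference model of [1]. We need two standard facts [20], [21]. Every maximal clique of a conflict graph gives a facet of its independent set polytope. For a perfect graph, and in particular a chordal graph, the clique constraints and nonnegativity describe the whole polytope.

### A. Trees

If the communication graph is a tree, the conflict graph is chordal. List its maximal cliques outward from the root of a clique tree. This sequence is triangular, and so is every subsequence. Theorem 2(a) gives $D(\varepsilon)=\Theta(1/\varepsilon)$ for every $\lambda$.

### B. A Twelve-Node Unit Disk Network

Place nodes $0,1,2,3,a,5,6,7,8,a'$ in this order on a regular decagon with unit sides. Outside the decagon, place node 4 at unit distance from $3$ and $a$, and node 9 at unit distance from $8$ and $a'$. The radio range is $1.1$. Nodes $a$ and $a'$ only receive, and the other ten have $\lambda_i=1/3$.

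The conflict graph is the union of the triangles
$$012,\quad123,\quad234,\quad345,\quad567,\quad678,\quad789,\quad890 .$$
The sets $\{0,3,7\}$, $\{1,4,6,9\}$ and $\{2,5,8\}$ are independent. So $\|\lambda\|=1$, and all eight triangles are bottlenecks. A vector that sums to zero on each triangle is determined by its entries at 0 and 5. Hence $\dim V\ge8$.

Suppose there is a triangular sequence of length eight. The entries of every constraint are at most one, so each bottleneck contains at least three nodes. The sequence must therefore start with a triangle and add exactly one node at each step. By symmetry, assume that it starts inside $P=\{0,\dots,5\}$.

The first member $y$ that leaves $P$ is supported in $P\cup\{u\}$ and contains $u$, for some $u\notin P$. Node $u$ has only one conflict in $P$, so $P\cup\{u\}$ induces a chordal graph. By linear programming duality, $y$ is dominated by a convex combination of cliques of this graph. Since $y\cdot\lambda=1$, all these cliques are triangles. None of them contains $u$, which is a contradiction.

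Thus $\tau\le7$, and Theorem 2(b) gives $D(\varepsilon)=\Theta(\varepsilon^{-2})$.

### C. Three Multihop Connections

For rational $A$, a multiple of (2) is the end-to-end rate region of three connections in a suitable communication graph. In this interpretation, $q_i$ counts the transfers in progress on connection $i$, and relay buffers are not modeled.

Rescale time so that constraint $k$ reads $\sum_in_i^kp_i\le1$, with integers $n^k_i$ that are zero or at least five. Take three disjoint routes and four silent hubs. Route $i$ has a block of $n_i^k$ consecutive transmitters adjacent to hub $k$, and successive blocks are separated by two relays.

The blocks at one hub form a clique, and different cliques do not conflict. A separating relay conflicts with at most four transmitters, all on its own route. It can always be scheduled because $5p_i\le1$. So the four cliques give exactly the rate region.

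For $A=3,4,8$, the exponents are approximately $1.251$, $1.410$ and $1.688$. The exponent is irrational for every rational $A>2$, because the only rational values of the tangent at rational multiples of $\pi$ are $0$ and $\pm1$.

## V. Conclusion

Minimizing the largest load at every instant can lose a power of $1/\varepsilon$ in mean delay. With linearly independent bottlenecks, the loss is either a constant factor or a full factor $1/\varepsilon$. With dependent bottlenecks, every intermediate power occurs. A fixed tolerance in the loads is enough to avoid the loss.

These results concern the ideal allocation in a Markovian model, rather than the frame-by-frame dynamics of Local Voting. We do not know whether intermediate exponents occur for single-hop traffic on a conflict graph. A general formula for the case $\tau=\dim V<|B|$ also remains open.

## Appendix A. Proof of Theorem 1

### 1) Geometry of the Drift

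Equip $\mathbb R^3$ with the inner product $\langle u,v\rangle=\sum_i\lambda_iu_iv_i$. A bar denotes orthogonal projection onto the plane $\mathbf 1^\perp$. Gradients, Laplacians and angles refer to this plane, and $d/\lambda$ is taken coordinatewise. Put
$$s=(q_1+q_2+q_3)/6,\qquad w=\bar z=z-s\mathbf 1,\qquad r=|w|.$$
Then $s\le M\le6s$ and $r\le Cs$. The drifts are
$$\mathcal Ls=\sigma-\varepsilon,\quad\sigma:=-\tfrac16(d_1+d_2+d_3)\ge0,\qquad\mathcal Lw=\mu:=-\overline{d/\lambda}.$$

The vectors $e_i/\sqrt{\lambda_i}$ are orthonormal. So for a $C^3$ function $f(w)$, Taylor's formula gives
$$\mathcal Lf=\langle\nabla f,\mu\rangle+\Delta f+O\big((|d|+\varepsilon)|\nabla^2f|+\sup|\nabla^3f|\big),\tag{3}$$
where the supremum is over points within one jump of $w$.

We have $|\bar e_1|^2=3/2$, $|\bar e_3|^2=4/3$ and $\langle\bar e_1,-\bar e_3\rangle=1$. We can therefore choose the polar angle $\vartheta$ so that $\bar e_1$ has angle $0$ and $-\bar e_3$ has angle $\pi/4$.

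For $d=(0,-1,1)$, the vector $u_-=\overline{d/\lambda}=(0,-1,\frac12)$ has angle $-\pi/2$. The vector $\nu=(-\frac13,1,0)$ has angle $3\pi/4$ and the same length as $\bar e_3$. So for $d=(-1,1,-A)$, the vector $u_+=\overline{d/\lambda}=\nu-\frac A2\bar e_3$ has angle
$$\omega=\frac\pi4+\arctan\frac2A=\frac{(3-\alpha)\pi}4\in\Big(\frac\pi4,\frac\pi2\Big).$$

Let $W_-$, $W$, $W_+$ and $W_*$ be the closed sectors with angles in $[-\pi/2,0]$, $[0,\pi/4]$, $[\pi/4,\omega]$ and $[\omega,3\pi/2]$. Thus $W=\{w_1\ge w_2\ge w_3\}$. Define a continuous, positively homogeneous vector field $b$ as follows:

- on $W$, let $b=0$;
- on $W_\pm$, write $w=w'+b(w)$, with $w'$ on the adjacent side of $W$ and $b(w)\in\mathbb R_+u_\pm$;
- on $W_*$, let $b(w)=w$.

With $a=\operatorname{dist}(w,W)$, we have $w-b(w)\in W$ and $a\le|b|\le Ca$.

**Lemma A.1** (Exact drift). If $q_3>0$, then $\mu=-b(w)/X$ for some positive $X\in[\min_iz_i,\max_iz_i]$. If $q_3=0$ and $q\ne0$, then either $\mu=-w/\|q\|$, or $w\in W$ and $\mu=\bar e_3$.

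*Proof.* A constraint that contains node $j$ contains all nodes $i<j$. By Lemma II.1, the loads of the nonempty nodes are nonincreasing in the index.

Let $q_3>0$. In this proof, give an empty node the load of the next nonempty node. Then $x_1\ge x_2\ge x_3>0$, and $q_i=x_ip_i$ still holds. The binding constraints show that $d_1=0$ if $x_1>x_2$, that $d_1+d_2=0$ if $x_2>x_3$, and that always
$$d_1+d_2+d_3+Ad_2^+=0.\tag{4}$$
We take $X=x_2$ and distinguish four cases.

(i) If $x_1>x_2>x_3$, then $d=0$, $z=x$ and $w\in W$.

(ii) If $x_1=x_2>x_3$, then $d=t(-1,1,-A)$ with $t\ge0$. So $w=Xtu_+-t'\bar e_3$ with $t'\ge0$, and $X$ is a weighted average of $z_1$ and $z_2$.

(iii) If $x_1>x_2=x_3$, then $d=t(0,-1,1)$ with $t\ge0$. So $w=Xtu_-+(x_1-x_2)\bar e_1$, and $X$ is a weighted average of $z_2$ and $z_3$.

(iv) If all loads are equal, then $X=\|q\|$ and $\mu=-w/X$. It remains to show that $w\in W_*$. Otherwise,
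$$d=t(-1,1,-A)+t'(0,-1,1)+m\lambda$$
with $t,t'>0$ and $m$ real. Equation (4) forces $m=\min\{At/6,\ At'/(6+A)\}$. The first two constraints of (2) require $m\le\min\{t/3,\ t'/4\}$. These are incompatible because $A>2$.

Now let $q_3=0$ and $q\neq0$. If the nonempty nodes have equal loads, then $p=q/\|q\|$. Otherwise $p=(3,1,0)$ and $z_1>z_2>z_3$. ∎

For $q\ne0$ we have $\|p\|=\|\lambda\|$, so $d$ has both a nonnegative and a nonpositive coordinate. Therefore $|d|\le C|\mu|$. The angle between $w$ and $-\mu$ is at most $\pi/4$, except in case (iii), where it is at most $\pi/2$ and $\sigma=0$. Consequently,
$$\sigma+|d|\le C|\mu|\ \ (q\ne0),\qquad\langle w,\mu\rangle\le-cr\sigma,\qquad\sigma\ge\tfrac13\ \text{ if }q_3=0.\tag{5}$$

Both bounds use the harmonic function $\phi=r^\alpha\cos\alpha\vartheta$ of [15]. Its gradient has length $\alpha r^{\alpha-1}$ and angle $(1-\alpha)\vartheta$. Thus $\nabla\phi$ is orthogonal to $u_-$ at $\vartheta=0$ and to $u_+$ at $\vartheta=\pi/4$. Also, $\phi>0$ on $W\setminus\{0\}$.

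### 2) The Lower Bound

Put $\delta=\sqrt{\mathrm Es}$, which tends to infinity by Lemma II.3.

*Step 1: the size of $r$.* We have
$$\mathcal L(sr^2)=r^2(\sigma-\varepsilon)+2s\langle w,\mu\rangle+O(s+1),\qquad\mathcal Lr^3=3r\langle w,\mu\rangle+O(s+1).$$
By (5), a large constant $K$ gives $\mathcal L(sr^2+Kr^3)\le-\varepsilon r^2+C(s+1)$. Hence
$$\mathrm Er^2\le C\delta^2/\varepsilon.\tag{6}$$

*Step 2: time outside the wedge or near its sides.* Since $V=\mathbb R^3$, we have $|d|\le C\ell$, and so $\mathrm E|d|\le C\varepsilon$. Lemma A.1 gives $a\le Cs|d|$. Thus $\mathrm Ea\le C\varepsilon\delta^2$ by Lemma II.3.

Let $\mathcal E$ be the event that the disc of radius $2\delta$ about $w$ is not contained in $W$. Apply Markov's inequality to $a$, and apply (1) to the two lines that bound $W$. This gives $\mathrm P(\mathcal E)\le C\varepsilon\delta$.

The function $a^2$ is convex, has a Lipschitz gradient, and vanishes at $w-b(w)$. Therefore $\langle\nabla a^2,b\rangle\ge a^2$. By Lemma A.1, $\langle\nabla a^2,\mu\rangle$ is at most $-ca|\mu|$ if $q_3>0$, and at most zero otherwise. Hence $\mathcal La^2\le-ca|\mu|\mathbf 1_{q_3>0}+C\mathbf 1_{\mathcal E}$, and
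$$\mathrm P(\mathcal E)+\mathrm E\big[a|\mu|\mathbf 1_{q_3>0}\big]\le C\varepsilon\delta.\tag{7}$$

*Step 3: a function with little positive drift.* Let $\psi$ be a smooth positive $2\pi$-periodic function equal to $\cos\alpha\vartheta$ on $[0,\pi/4]$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$. Put
$$\Phi=\chi(r/\delta)\,r^\alpha\psi(\vartheta).$$
Then $|\nabla^j\Phi|\le C(r+\delta)^{\alpha-j}$ for $j\le3$.

The function $\Phi$ is nondecreasing along rays. So $\langle\nabla\Phi,\mu\rangle\le0$ whenever $\mu$ is a nonnegative multiple of $-w$. The same holds if $w\in W$ and $\mu=\bar e_3$, because both $w$ and $\nabla\phi$ then make an angle of at most $\alpha\pi/4<\pi/2$ with $-\bar e_3$.

In the remaining cases, $q_3>0$ and $w=w'+b(w)\in W_\pm$. There $\langle\nabla\phi(w'),\mu\rangle=0$ and $\langle w',\mu\rangle\le0$, so $\langle\nabla\Phi(w'),\mu\rangle\le0$. The bound on $\nabla^2\Phi$ then gives $\langle\nabla\Phi(w),\mu\rangle\le C\delta^{\alpha-2}a|\mu|$.

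Finally, $\Delta\Phi=0$ off $\mathcal E$. By (3),
$$(\mathcal L\Phi)^+\le C\delta^{\alpha-2}\big(a|\mu|\mathbf 1_{q_3>0}+\mathbf 1_{\mathcal E}+|d|+\varepsilon\big)+C(r+\delta)^{\alpha-3}.$$
By (1), $\mathrm P(r\le2^k\delta)\le C\varepsilon2^k\delta$ for $k\ge0$. Since $\alpha<2$, summation over $k$ gives $\mathrm E(r+\delta)^{\alpha-3}\le C\varepsilon\delta^{\alpha-2}$. Together with (7), this yields
$$\mathrm E(\mathcal L\Phi)^+\le C\varepsilon\delta^{\alpha-1}.\tag{8}$$

*Step 4: conclusion.* By (6), we can choose $h=C\delta/\sqrt\varepsilon$ with $\mathrm P(r\le h)\ge\frac12$. Choose $T=Ch^\alpha$ so that $\Phi<T$ on $\{r\le2h\}$. Let $g$ be a concave function on $[0,\infty)$ with $g'(t)=(T^\gamma-t^\gamma)^+$, where $\gamma=(2-\alpha)/\alpha$.

If $2\delta\le r\le h$, then $|\nabla\Phi|\ge cr^{\alpha-1}$. The arrival jumps span the plane, so one of them changes $\Phi$ by at least $cr^{\alpha-1}$ in absolute value. Along this jump, $-g''\ge cr^{2-2\alpha}$. By concavity,
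$$\mathcal Lg(\Phi)\le T^\gamma(\mathcal L\Phi)^+-c\,\mathbf 1\{2\delta\le r\le h\}.$$
Taking expectations and using (1) and (8), we obtain
$$\tfrac12\le C\varepsilon\delta+Ch^{2-\alpha}\varepsilon\delta^{\alpha-1}\le C\varepsilon^{\alpha/2}\delta .$$
Hence $\mathrm Es=\delta^2\ge c\varepsilon^{-\alpha}$.

### 3) A Corrector for the Wasted Capacity

Write $\mathcal A_tF=\Delta F-t\langle b,\nabla F\rangle$.

**Lemma A.2.** There are a constant $R$ and a $C^3$ function $F$ on the plane such that
$$|F|\le C(1+r)^\alpha,\qquad|\nabla^jF|\le C(1+r)^{\alpha-1}\quad(j=1,2,3),$$
and $\mathcal A_tF\ge t|b|$ whenever $t\ge1/48$ and either $t\le2$ or $r\ge R$.

*Proof.* We add three functions.

*A function for large $r$.* The sector $W_-\cup W\cup W_+$ has opening less than $\pi$. So there is a smooth function $N$ which, on $\{r\ge1\}$, is positive, homogeneous of degree one, and linear on this sector. After multiplying $N$ by a constant, we have $\langle b,\nabla N\rangle\ge2|b|$ for $r\ge1$. On the sector this holds because $b$ lies in the sector. On $W_*$ it follows from Euler's identity.

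For $r\ge1$, $\Delta N$ vanishes on the sector. On $W_*$ it is $O(1/r)$, while $|b|=r$. Hence, for some $R_1$, the function $F_1=-N$ satisfies $\mathcal A_tF_1\ge t|b|$ for all $t\ge1/48$ and $r\ge R_1$.

*A global subsolution.* Let $\Sigma$ be the convex sector $|\vartheta|\le\pi/(2\alpha)$. It contains $W$. It meets $W_*$ only at the origin, because $\pi/(2\alpha)<\omega$ is equivalent to $(\alpha-1)(2-\alpha)>0$.

Let $\phi_0$ equal $\phi$ on $\Sigma$ and zero elsewhere. It is continuous, nonnegative, and harmonic where positive, so it is subharmonic. Let $F_2$ be its convolution with a smooth probability density compactly supported in the interior of $W$. Then $\Delta F_2\ge0$. Since $|\nabla\phi_0|\le\alpha r^{\alpha-1}$, the function $F_2$ obeys the stated growth bounds.

We claim that $\langle b(w),\nabla\phi_0(w-u)\rangle\le0$ for almost every $u$ in the interior of $W$. Only $w-u\in\Sigma$ matters, and this excludes $w\in W_*$. Let $\vartheta$ be the angle of $w-u$.

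- If $w\in W_-$, then $\vartheta<0$. The gradient has angle $(\alpha-1)|\vartheta|\in(0,\pi/4)$, so its product with $u_-$ is negative.
- If $w\in W_+$, then $\vartheta>\pi/4$. The gradient makes the angle $\pi/2+(\alpha-1)(\vartheta-\pi/4)\in(\pi/2,\pi)$ with $u_+$.

This proves the claim. Thus $\mathcal A_tF_2\ge\Delta F_2\ge0$ for all $t\ge0$. The function $F_2$ vanishes on an open set but is not zero, so it is not harmonic. Hence $\Delta F_2\ge c$ on some open disc $O$, with center $w_0$.

*A Hopf barrier.* Let $\beta=R_2^2-|w-w_0|^2$, with $R_2$ so large that $\beta>0$ on $\{r\le R_1\}$. Put $F_3=(\beta^+)^m$ with $m\ge4$. Where $\beta>0$,
$$\mathcal A_tF_3=m\beta^{m-2}\big(4(m-1)|w-w_0|^2+\beta\mathcal A_t\beta\big).$$
For large $m$, this is positive outside $O$ for all $t\in[0,2]$.

Take $F=F_1+K_2F_2+K_3F_3$. First choose $K_3$ so that the required inequality holds on the compact set $\{r\le R_1\}\setminus O$, for $1/48\le t\le2$. Then choose $K_2$ so that it also holds on $O$. Finally, let $R\ge R_1$ be such that $F_3$ is supported in $\{r<R\}$. ∎

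### 4) The Upper Bound

Let $S=s+\kappa\varepsilon r^2$. We will choose $\kappa\le1$ small, then $K$ large, and then $\varepsilon$ small. Constants that depend on $\kappa$ are written $C_\kappa$.

Fix any level $L\ge K\varepsilon^{-\alpha}$. Now put $\delta=\sqrt L$ and $f(w)=\delta F(w/\delta)$. Since $r^2\le S/(\kappa\varepsilon)$, in every state
$$|f|\le C_\kappa\delta\varepsilon^{-\alpha/2}(1+S/L)^{\alpha/2}\le C_\kappa K^{-1/2}(L+S).\tag{9}$$
On the window $\{L\le S<8L\}$, and within one jump of it,
$$|\nabla f|\le C_\kappa\varepsilon^{(1-\alpha)/2}\le C_\kappa\sqrt{\varepsilon L/K},\qquad|\nabla^2f|\le C_\kappa\varepsilon^{1/2},\qquad|\nabla^3f|\le C_\kappa\varepsilon^{(1+\alpha)/2}.\tag{10}$$
Also $\mathcal Lr^2\le2\langle w,\mu\rangle+C$. So for small $\kappa$, (5) gives
$$\mathcal LS\le-\tfrac34\varepsilon+\sigma-c\kappa\varepsilon r\sigma.\tag{11}$$

Let $C_1$ satisfy $\sigma\le C_1|\mu|$ for $q\ne0$, and put $U=S-2C_1f$. We claim that $\mathcal LU\le-\varepsilon/2$ on the window.

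Suppose first that $q_3>0$, and put $t=L/X$. Since $X\le6s\le48L$, we have $t\ge1/48$. If $r\le R\delta$, then $X\ge S-\varepsilon r^2-Cr\ge L/2$, so $t\le2$. Lemmas A.1 and A.2 therefore give
$$\Delta f+\langle\nabla f,\mu\rangle=\delta^{-1}(\mathcal A_tF)(w/\delta)\ge|b(w)|/X=|\mu|.$$
By (3), (5) and (10), $\mathcal Lf\ge|\mu|-o(1)(|\mu|+\varepsilon)$ as $\varepsilon\to0$, uniformly in $L$. Together with (11), this proves the claim.

Suppose next that $q_3=0$. Then $s=|w_3|\le r$, so $L\le r+\varepsilon r^2$. Since $\varepsilon L\ge K\ge2$, this implies $\varepsilon r\ge\sqrt{\varepsilon L/2}$. By (5), (10) and (11),
$$\mathcal LU\le C-\big(c\kappa-C_\kappa K^{-1/2}\big)\sqrt{\varepsilon L},$$
which is at most $-1$ for large $K$. This proves the claim in both cases.

On the window, the square of any jump of $U$ is at most
$$C(1+\kappa^2\varepsilon^2r^2)+C_\kappa\varepsilon L/K\le C\kappa\varepsilon L$$
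for large $K$. The last constant $C$ does not depend on $\kappa$.

Fix a smooth nondecreasing function $g$ that is constant on $(-\infty,\frac32]$ and on $[6,\infty)$, with $g'\ge1$ on $[\frac74,5]$. By (9), we may assume that $|U-S|\le(L+S)/100$ everywhere. Jumps of $S$ obey the same bound. So $g(U/L)$ is unchanged by jumps that start outside the window, and $g'(U/L)\ge1$ when $2L\le S<4L$. Taylor's formula yields
$$0=\mathrm E\,\mathcal Lg(U/L)\le-\frac\varepsilon{2L}\mathrm P(2L\le S<4L)+\frac{C\kappa\varepsilon}L\mathrm P(L\le S<8L).$$

Choose $\kappa$ with $2C\kappa\le1/7$. Let $L_0=K\varepsilon^{-\alpha}$ and $\pi_k=\mathrm P(2^kL_0\le S<2^{k+1}L_0)$. Then
$$\pi_k\le(\pi_{k-1}+\pi_k+\pi_{k+1})/7\qquad(k\ge1).$$
The sum $Z=\sum_{k\ge1}2^k\pi_k$ is finite by Lemma II.2. It satisfies $Z\le(2+\frac72Z)/7$, so $Z\le1$. Hence $\mathrm Es\le\mathrm ES\le4K\varepsilon^{-\alpha}$. This completes the proof of Theorem 1. ∎

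## Appendix B. Proof of Theorem 2

By Lemmas II.2 and II.3, only the upper bound in (a) and the lower bound in (b) remain to be proved. Fix $\beta>0$ such that $y\cdot\lambda\le1-\beta$ for all $y\in Y\setminus B$.

### 1) Part (a)

List $B$ as a triangular sequence $y^1,\dots,y^J$, and let $i_k$ be a node that first appears in $y^k$. We will choose constants $0<\eta_1<\dots<\eta_J\le\beta$. Consider the linear forms
$$z_1,\dots,z_n,\qquad(1+\eta_1)\,y^1\cdot q,\ \dots,\ (1+\eta_J)\,y^J\cdot q .$$
Let $m$ be their maximum at $q\ne0$. Call a form *leading* if its value is at least $m/(1+\eta_1)$. We show that every leading form has drift at most $-\varepsilon$.

We have $m\ge(1+\eta_1)\|q\|$, because $y\cdot q\le(1-\beta)M$ for $y\notin B$. So a leading $z_i$ is at least $\|q\|$. Then $p_i\ge q_i/\|q\|\ge\lambda_i$, as required.

Now let the form of $y^k$ be leading, so that $y^k\cdot q\ge(1-2\eta_k)m$. Both $\lambda$ and $p$ dominate $q/m$ and satisfy the constraint $y^k$. So for $i=i_k$, both $\lambda_i$ and $p_i$ are within $2\eta_k/y_i^k$ of $q_i/m$. It follows that $x_i\ge(1-C\eta_k)m$. A constraint $y$ that binds $i$ satisfies
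$$y\cdot q=\sum_jy_jp_jx_j\ge x_i\ge(1-C\eta_k)m .$$

Choose $\eta_J$ small enough, and then each $\eta_k$ small enough relative to $\eta_{k+1}$. The last inequality then excludes $y\notin B$. It also excludes $y=y^l$ with $l>k$, since $y^l\cdot q\le m/(1+\eta_l)$. Earlier bottlenecks do not contain $i_k$. Hence $y=y^k$ is saturated, and its form has drift $-(1+\eta_k)\varepsilon$.

Denote the forms by $a_j$. Let $U_j$ be independent random variables with a smooth density supported in $[1,1+\eta_1]$, and put
$$\Psi(q)=\mathrm E_U\max_j\big(U_ja_j(q)\big)^2 .$$
This function is smooth near each nonzero $q\ge0$. Indeed, forms that vanish at $q$ do not affect the maximum nearby, and a change of variables moves the other forms into the density. Being homogeneous of degree two, $\Psi$ has a bounded Hessian on the orthant.

Its gradient is $2\mathrm E_U[U_j^2a_j\nabla a_j]$, where $j$ is the maximizing index, which is always leading. Therefore $\mathcal L\Psi\le-\varepsilon m+C$, and $\mathrm EM\le\mathrm Em\le C/\varepsilon$. ∎

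### 2) Part (b)

Put $G=\sum_jz_jd_j^+$. We show that $G$ is small, and that $q$ lies within $O(G)$ of a finite union of hyperplanes with normals in $V$.

Let $y$ bind a nonempty node $i$. Since $y\cdot d=1-y\cdot\lambda$,
$$\sum_ly_ld_l^+=\Gamma:=(1-y\cdot\lambda)+\sum_ly_ld_l^- .$$
If $\Gamma>0$, then $y$ contains a node $j$ with $d_j\ge c\Gamma$. This node is nonempty, so
$$d_j\ge c\Gamma,\qquad z_j\ge x_j\ge x_i,\qquad x_i\Gamma\le CG.\tag{12}$$
If $d_i<0$, then $\Gamma\ge c|d_i|$ and $x_i>z_i$. In that case,
$$z_i|d_i|\le x_i|d_i|\le Cz_jd_j,\qquad z_j-z_i\ge x_i-z_i\ge z_i|d_i|/\lambda_i.\tag{13}$$

*Step 1: $\mathrm EG\le C\sqrt{\mathrm EM}$.* For a small constant $\eta$, let $\Psi(z)=\max_\pi\sum_i\eta^{\pi(i)}z_i^2$, where $\pi$ ranges over permutations. The maximizer ranks the coordinates in decreasing order. Let $U$ have a smooth density supported in $[0,1]^n$. For $h\ge1$, put $\Psi_h(z)=\mathrm E_U\Psi(z+hU)$. Its Hessian is $O(1+M/h)$, so
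$$\mathcal L\Psi_h\le-2\,\mathrm E_U\sum_i\eta^{\pi(i)}z_id_i/\lambda_i+C(h+M/h),$$
where $\pi$ ranks $z+hU$.

Consider a nonempty node with $d_i<0$. If $z_i|d_i|/\lambda_i\le h$, its term is $O(h)$. Otherwise (13) gives $\pi(j)<\pi(i)$. The term of $i$ is then at most $C\eta$ times the term of $j$ in absolute value. Taking $Cn\eta\le\frac12$, we obtain
$$\mathcal L\Psi_h\le-cG+C(h+M/h).$$
Take expectations with $h=\sqrt{\mathrm EM}$, which is at least one for small $\varepsilon$.

*Step 2: $q$ is close to a hyperplane.* We have $|z_i-x_i|=x_i|d_i|/\lambda_i\le CG$. This follows from (13) if $d_i<0$, and from $x_i\le z_i$ otherwise. It is trivial for empty nodes.

For $y\in B$, let $\xi_y=\min\{x_j:y_j>0\}$. Put
$$\hat x_i=\max\{\xi_y:y\in B,\ y_i>0\},$$
with the empty maximum equal to zero. Then $0\le\hat x_i\le x_i$. Equality $\hat x_i=x_i$ holds if $i$ is empty, or if $i$ is bound by a bottleneck that contains no empty node.

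In all other cases, the binding constraint either lies outside $B$ or contains a node $l$ with $d_l=-\lambda_l$. Then $\Gamma\ge c$, and (12) gives $x_i\le CG$. Thus $|z_i-\hat x_i|\le CG$ for all $i$.

List the bottlenecks in decreasing order of $\xi_y$, and assign each node to the first bottleneck that contains it. The bottlenecks that receive a node form a triangular sequence, so there are at most $\tau$ nonempty classes. The vector $\hat x$ is constant on each class and zero on unassigned nodes. Hence $(\lambda_i\hat x_i)_i$ lies in one of finitely many fixed subspaces of dimension at most $\tau$.

Since $\tau<\dim V$, each of these subspaces is annihilated by a nonzero vector of $V$. We obtain a fixed finite set $V_0\subset V\setminus\{0\}$ such that, in every state,
$$\min_{v\in V_0}|v\cdot q|\le CG .$$

*Step 3: conclusion.* By (1) and a union bound, this minimum exceeds $c/\varepsilon$ with probability at least $\frac12$. So $c/\varepsilon\le\mathrm EG\le C\sqrt{\mathrm EM}$, which gives $\mathrm EM\ge c\varepsilon^{-2}$. ∎
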